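# A PTAS for fixed-order scheduling on many machines of few types, with polynomially bounded sizes and costs of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Non-separable objective; Fixed-order scheduling; Approximate counting; PTAS

**Abstract.** Items come in a given order, and each must be sent to one of $m$ machines. An item pays its own non-decreasing function of the total size accumulated on its machine, itself included. For two machines this is the take-or-leave objective of Halman, Kellerer and Strusevich. We let $m$ be part of the input, which makes the problem strongly NP-hard. We give a deterministic polynomial-time approximation scheme (PTAS) under three assumptions: the costs grow at most like polynomials of a fixed degree, the number of machine types is fixed, and the sizes are polynomially bounded. If any one assumption is dropped, no approximation ratio polynomial in the number of items can be achieved in polynomial time unless P = NP. As a consequence of the scheme, minimizing total weighted completion time on identical machines in a fixed order admits a PTAS whenever either the processing times or the weights are polynomially bounded. For that problem, earlier work gives a constant ratio, and a quasi-polynomial scheme for unit processing times. Our method regroups the machines by Dilworth's theorem and then runs a dynamic program backwards on short randomized counters.

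## 1. Introduction

Many operational decisions consist in distributing a stream of requests among several facilities, with no right to reorder the stream. The cost of a request then depends on everything sent earlier to the same facility, so the objective is not separable. Halman, Kellerer, and Strusevich (2018) study two facilities, "take" and "leave". This paper treats an arbitrary number of facilities, which we call machines.

We are given items $N=\{1,\dots,n\}$ and $m$ machines of $k$ types, with $m_t\ge1$ machines of type $t$. On a machine of type $t$, item $j$ has a positive integer size $\alpha_{tj}$ and a cost function $f_{tj}$, which maps positive integers to non-negative integers. An assignment $\sigma$ sends item $j$ to a machine $\sigma(j)$, whose type is denoted by $t(j)$. The problem is

$$
\text{Minimize}\quad Z(\sigma)=\sum_{j=1}^n f_{t(j),j}(C_j),\qquad\text{where}\quad C_j=\sum_{i\le j:\ \sigma(i)=\sigma(j)}\alpha_{t(j),i}. \tag{1}
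$$

Its optimal value is denoted by $Z^*$. We assume that, for a fixed integer $r\ge1$, every cost function $f$ satisfies

$$
f(x)\le f(y)\le (y/x)^r f(x),\qquad 1\le x\le y. \tag{2}
$$

This is the growth condition used by Halman et al. (2018). It holds for polynomials of degree at most $r$ with non-negative coefficients, and it requires neither convexity nor concavity. Two examples illustrate the model.

### 1.1. Helicopter pickup with a fleet

Offshore installations lie along a fixed route, and a group of employees waits at each of them. The risk of a take-off depends on the aircraft and on the number of people on board; see Qian, Strusevich, Gribkovskaia, and Halskau (2015). Halman et al. (2018) divide the installations between two helicopters. An operator with many helicopters of a few models faces problem (1). Capacity limits on some of the aircraft are treated in Section 5.2.

### 1.2. Fixed-order scheduling

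Jobs with processing times $p_j$ and weights $w_j$ are dispatched to $m$ identical servers, each working first-come-first-served. Minimizing $\sum w_jC_j$ is problem (1) with $k=1$, sizes $p_j$ and costs $w_jx$. Bosman, Frascaria, Olver, Sitters, and Stougie (2019) study this strongly NP-hard problem. They give a constant-ratio algorithm, and a quasi-polynomial-time approximation scheme for the case that all $p_j$ equal 1.

### 1.3. Results

A *polynomial-time approximation scheme (PTAS)* returns an assignment of cost at most $(1+\varepsilon)Z^*$ in time that is polynomial for each fixed $\varepsilon>0$. It is *fully polynomial (an FPTAS)* if the time is also polynomial in $1/\varepsilon$. Put

$$
A=\max\Big\{2,\ \max_t\sum_{j\in N}\alpha_{tj}\Big\},\qquad L=\lfloor\log_2A\rfloor+1 .
$$

We let $|I|$ denote a bound on $n$, $m$, $L$, and the number of bit operations needed to evaluate a cost function at an argument up to $2A$. Throughout, $0<\varepsilon\le1/2$. In the analysis of our algorithms, the constants hidden in $O(\cdot)$ depend only on $r$.

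Our main result, Theorem 1, is a deterministic $(1+\varepsilon)$-approximation algorithm for problem (1) under condition (2), with running time

$$
|I|^{O(1)}A^{O(k\varepsilon^{-6}\log(1/\varepsilon))}.
$$

The number of machines does not appear in the exponent, and neither extra machines nor extra speed are used. For fixed $k$ and polynomially bounded sizes this is a PTAS. By strong NP-hardness, that case has no FPTAS unless P = NP. We also prove the following.

- The problem of Section 1.2 has a PTAS if either the processing times or the weights are polynomially bounded. To our knowledge, no PTAS was known even for unit processing times.
- The PTAS allows a fixed number of additional machines with nested knapsack constraints and arbitrary non-decreasing costs.
- Under (2), if every type has at least a suitable constant times $\varepsilon^{-6}\log A$ machines, then time polynomial in $|I|$ and $1/\varepsilon$ suffices, for any $k$ and any sizes.
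- Dropping (2), the bound on $k$, or the bound on the sizes makes problem (1) NP-hard to approximate within any fixed power of $n$.

The hardness result for large sizes needs two machine types. We do not settle the case of one type with exponentially large sizes.

Section 2 reviews related methods. Section 3 shows that a near-optimal solution can be described by few "routes". Section 4 finds good routes and proves the main theorem. Section 5 gives the extensions and the negative results, and Section 6 concludes.

## 2. Approaches to approximation scheme design

General methods for turning a dynamic programming (DP) algorithm into an FPTAS are due to Woeginger (2000), Kovalyov and Kubiak (2012), and Halman, Klabjan, Li, Orlin, and Simchi-Levi (2014). They require a state of fixed dimension. For problem (1), the geometric rounding of Halman et al. (2018) would store each load with relative accuracy about $\varepsilon/n$, since errors accumulate over $n$ stages. Each machine then multiplies the number of states by a factor larger than $n$.

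Schemes for an arbitrary number of machines are known for related problems without a prescribed order. Skutella and Woeginger (2000) give a PTAS for total weighted completion time on identical machines. This is the case of Section 1.2 in which the jobs happen to be sorted by Smith's rule. Bonifaci and Wiese (2012) give PTASs for the makespan and for norms of the final loads, with a fixed number of machine types. For an arbitrary fixed order, the closest work is that of Bosman et al. (2019). Berger, Rouhani, and Schröder (2024) minimize the number of machines under a fixed order and deadlines, with ratio $O(\log n)$ in general.

Our scheme has two parts. First, we pool machines into groups, so that for fixed $k$ and $\varepsilon$ only $O(\log A)$ groups remain. The pooling is in the spirit of linear grouping (Fernandez de la Vega & Lueker, 1981), and it preserves the order of the items by means of the theorem of Dilworth (1950). Storing an accurate load for every group would still take quasi-polynomial time.

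Second, we reduce the memory to a constant number of bits per group on average, by rounding counters at random without bias. Such counters go back to Morris (1978). Mean-preserving discretization is also used for problems that are stochastic from the outset; see Li and Yuan (2013). A different combination of DP and randomized rounding, based on linear programming, is due to Bamas, Li, and Rohwedder (2025).

Random counters create a difficulty. An optimizer that sees them can send expensive items to the machines whose loads happen to be underestimated. We prevent this by scanning the items from last to first, so that an item is paid for before any error that affects it is drawn. The randomness is finally removed with a pessimistic estimator in the sense of Raghavan (1988).

## 3. Structure of near-optimal assignments

Let $\delta=\Theta(\varepsilon)$ be a power of $1/2$ with $\delta\le\min\{1/128,1/r\}$. The ratio $\delta/\varepsilon$ is taken small enough, depending on $r$, for the factors $1+O(\delta)$ below to be at most $1+\varepsilon$. When a single type is considered, we omit the index $t$.

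### 3.1. Routes and regrouping

Suppose that each item $j$ of a set $J$ has a *share* $s_j\in(0,1]$ and a *label* $e(j)$. The labels come from a finite set $\mathcal E$ with a strict partial order $\prec$.

A *batch* is a non-empty set of items with the same label. For batches, write $B\prec B'$ if the label of $B$ precedes that of $B'$ and $\max B<\min B'$. A *route* is a sequence of batches $B_1\prec B_2\prec\cdots$. It is a *$q$-route* if each of its batches has total share at most $q$.

A set of items is *independent* if it contains no $i<j$ with $e(i)\prec e(j)$. The *width* of $J$ is the largest total share of an independent subset.

**Lemma 1.** *(a) If $J$ is partitioned into $\mu$ 1-routes, its width is at most $\mu$.*

*(b) If $J$ has width at most $W$ and $q\ge2$ is an integer, then $J$ can be partitioned in polynomial time into at most $W/(q-1)+2|\mathcal E|$ $q$-routes.*

**Proof.** An independent set meets at most one batch of each route, which gives (a).

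For (b), scan the items of each label in increasing order. Start a new batch whenever the next item would raise the share of the current batch above $q$. Every batch, except possibly the last of its label, has share greater than $q-1$.

The relation $\prec$ partially orders these batches, and its chains are $q$-routes. By Dilworth's theorem, the least number of chains in a partition equals the largest size of an antichain. Such a partition can be found by bipartite matching (Schrijver, 2003).

Take an antichain $\mathcal F$ of batches, and delete its first and last batch of each label. We claim that the items of the remaining batches are independent. Otherwise they include $i<j$ with $e(i)\prec e(j)$. The deleted first batch with label $e(i)$ ends before $i$, and the deleted last batch with label $e(j)$ starts after $j$. These two members of $\mathcal F$ are comparable, a contradiction.

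Every remaining batch has share greater than $q-1$. Hence $(|\mathcal F|-2|\mathcal E|)(q-1)\le W$. □

The first consequence is that a large fleet can give up a few machines cheaply.

**Lemma 2.** *Let items be assigned at total cost $Z_0$ to $\mu$ machines of one type, some possibly empty. Let $d$ be an integer with $L\le d\le\mu/6$. Then the items can be reassigned in polynomial time to $\mu-d$ machines of that type, at cost at most $(1+6\cdot12^r d/\mu)Z_0$.*

**Proof.** Take the $6d$ cheapest machines. Their cost is at most $6dZ_0/\mu$. Give each of their items the label $\ell=\lfloor\log_2C_j\rfloor\in\{0,\dots,L-1\}$, ordered in the usual way, and the share $\alpha_j/2^{\ell+1}$. Each of these machines is then a 1-route.

Lemma 1 with $q=3$ partitions the items into at most $3d+2L\le5d$ 3-routes. Put each route on one machine. An item $j$ with label $\ell$ now has accumulated size at most

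$$
3\sum_{\ell'\le\ell}2^{\ell'+1}<12\cdot2^\ell\le12C_j .
$$

By (2), its cost grows by a factor of at most $12^r$. The other machines are unchanged. □

### 3.2. Shapes

From now on the labels are *shapes*. A shape $e$ consists of integers $0\le u_e<v_e\le2A$ and a kind, *coarse* or *fine*. We require that, for some $\gamma\in\{1,2,4,\dots,2^{L-1}\}$, both integers are multiples of $\gamma$ and $v_e\le4\gamma/\delta^2$. The number of shapes is at most

$$
K=17L/\delta^4 .
$$

A shape stands for the part of a machine between loads $u_e$ and $v_e$. Its *height* is $h_e=v_e-u_e$, and $e\prec e'$ means $v_e\le u_{e'}$.

For a given type, item $j$ *fits* a coarse shape $e$ if $\alpha_j\le h_e$, and its share is then $s_j(e)=1$. It fits a fine shape $e$ if $\alpha_j\le\min\{h_e,\delta v_e\}$, and its share is then $s_j(e)=\alpha_j/h_e$. An item may be labelled only by a shape that it fits.

We write $v_j$ for $v_{e(j)}$, and $h_B$ for the height of the shape of a batch $B$. The *nominal cost* of item $j$ is $f_j(v_j)$.

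**Lemma 3.** *The items of one machine can be labelled by shapes so that they form a 1-route with $v_j\le(1+9\delta)C_j$ for every $j$.*

**Proof.** Split each interval $[2^\ell,2^{\ell+1})$ into $1/\delta$ half-open cells of length $\delta2^\ell$. Among the items with $C_j$ in a given cell, let the first form a coarse batch. Let the others, if any, form a fine batch. Each item of the fine batch has size less than $\delta2^\ell\le\delta C_j$. There are at most $2/\delta$ batches for each $\ell$.

Treat the batches in order. For a batch that belongs to $\ell$, put $\gamma=\max\{1,\delta^22^\ell\}$. Let $u$ be the upper end of the preceding shape, or 0 for the first batch, rounded up to a multiple of $\gamma$. Let $v-u$ be the total size of the batch, rounded up to a multiple of $\gamma$.

Each rounding adds at most $\delta^22^\ell$, because it adds nothing when $\gamma=1$. Every item $j$ of the batch therefore satisfies

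$$
C_j\le v\le C_j+\delta2^\ell+\sum_{\ell'\le\ell}\frac2\delta\cdot2\delta^22^{\ell'}\le(1+9\delta)C_j .
$$

In particular, $v\le2A$ and $v\le2^{\ell+2}\le4\gamma/\delta^2$, so we have defined a shape. All items fit their shapes, and every batch has share at most 1. □

Next we convert routes back into assignments. Our algorithm may overfill some batches, so we do not bound their shares. Fix a route and an integer $q\ge1$. For an item $j$ of the route, let $\mathcal B_j$ consist of its own batch and all earlier batches of the route. For $B\in\mathcal B_j$ put

$$
y_{jB}=\frac1q\sum_{i\in B,\ i\le j}s_i .
$$

Overfilling is measured by the function

$$
\varphi(y)=\begin{cases}0,&0\le y\le1+2\delta,\\ (2y)^r,&y>1+2\delta.\end{cases}
$$

**Lemma 4.** *The items of a route can be assigned in polynomial time to $\bar q=\lfloor(1+2\delta)q\rfloor$ machines of its type so that, for every item $j$,*

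$$
f_j(C_j)\le(1+2\delta)^{2r}f_j(v_j)\Big(1+\sum_{B\in\mathcal B_j}\frac{h_B}{v_j}\,\varphi(y_{jB})\Big). \tag{3}
$$

**Proof.** Scan the items in increasing order. Deal the items of each coarse batch cyclically to the $\bar q$ machines. Send each item of a fine batch to a machine that has so far received the least total size from fine batches.

Let $\theta(y)=1+2\delta$ for $y\le1+2\delta$, and $\theta(y)=2y$ otherwise. Fix an item $j$.

A coarse batch $B\in\mathcal B_j$ has exactly $qy_{jB}$ items $i\le j$, so it contributes at most $h_B\lceil qy_{jB}/\bar q\rceil$ to $C_j$. If $y_{jB}\le1+2\delta$, the integer $qy_{jB}$ is at most $\bar q$, and the contribution is at most $h_B$. Otherwise it is at most $h_B\lceil y_{jB}\rceil\le2y_{jB}h_B$.

The fine items $i\le j$ contribute at most their average size per machine plus the largest of their sizes. The average is at most the sum of $y_{jB}h_B$ over the fine batches, and the largest size is at most $\delta v_j$. Thus

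$$
C_j\le\delta v_j+\sum_{B\in\mathcal B_j}h_B\,\theta(y_{jB}).
$$

We have $\sum_{B\in\mathcal B_j}h_B\le v_j$. Let $\bar\theta\ge1$ be the convex combination of the numbers $\theta(y_{jB})$, with coefficients $h_B/v_j$, and the number 1, with the remaining coefficient. Then $C_j\le(1+\delta)\bar\theta v_j$. By convexity,

$$
\bar\theta^{\,r}\le(1+2\delta)^r+\sum_{B\in\mathcal B_j}\frac{h_B}{v_j}\varphi(y_{jB}).
$$

Now (3) follows from (2). □

### 3.3. Plans

Call type $t$ *plentiful* if $m_t\ge K/\delta^2$, and *scarce* otherwise. Define

$$
q_t=\begin{cases}\lfloor\delta m_t/K\rfloor,&t\text{ plentiful},\\ 1,&t\text{ scarce},\end{cases}
\qquad \bar q_t=\lfloor(1+2\delta)q_t\rfloor,\qquad M_t=\lfloor m_t/\bar q_t\rfloor . \tag{4}
$$

For a scarce type, $M_t=m_t$. For a plentiful type, $q_t\ge1/\delta$ and $M_t\le2K/\delta$. In both cases

$$
M_t\le\min\{m_t,\ K/\delta^2\}. \tag{5}
$$

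For a plentiful type we also have $\bar q_t/(q_t-1)\le(1+2\delta)/(1-\delta)\le1+4\delta$ and $2K\bar q_t\le3\delta m_t$. Hence, for every $W\ge0$,

$$
\bar q_t\Big(\frac W{q_t-1}+2K\Big)\le(1+4\delta)W+3\delta m_t. \tag{6}
$$

A *plan* is a partition of $N$ into routes, each with a type, in which the routes of type $t$ are $q_t$-routes and number at most $M_t$. Its nominal cost is the sum of the nominal costs of the items.

**Lemma 5.** *There is a plan of nominal cost $Y\le(1+O(\delta))Z^*$.*

**Proof.** Start from an optimal assignment. For a scarce type, apply Lemma 3 to each machine.

For a plentiful type, first apply Lemma 2 with $\mu=m_t$ and $d=\lceil7\delta m_t\rceil$. This is allowed because $L\le d\le8\delta m_t\le m_t/6$, and the cost grows by a factor $1+O(\delta)$. Then apply Lemma 3 to each remaining machine.

By Lemma 1(a), the labelled items of this type have width at most $(1-7\delta)m_t$. Regroup them into $q_t$-routes by Lemma 1(b). By (6), the number of routes multiplied by $\bar q_t$ is at most

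$$
(1+4\delta)(1-7\delta)m_t+3\delta m_t\le m_t .
$$

So there are at most $M_t$ routes. Lemma 3 loses a factor of at most $(1+9\delta)^r$, and regrouping does not change nominal costs. □

## 4. Minimization problem: PTAS by approximate counters

We first formulate a stochastic DP that builds routes. We then define a potential that controls its rounding errors, and use the two to obtain a deterministic scheme. Put

$$
M=\sum_tM_t,\qquad b=M+\lceil\log_2(n/\delta)\rceil,\qquad \eta=\delta^3/32,\qquad \eta_\pi=4^{-\pi}\eta\quad(\pi=0,1,\dots).
$$

### 4.1. A DP formulation

There are $M_t$ *registers* of type $t$, one for each route. A register is either idle or holds a triple $(e,\pi,c)$, where

- $e$ is the shape of its current batch;
- $\pi\ge0$ is an integer, its *precision*;
- $c\in[0,1+\delta]$ is a multiple of $\eta_\pi$, its *counter*, which estimates the room left in the batch.

A *state* lists the contents of all registers, and its precisions must sum to at most $b$. States that differ only by a permutation of registers of the same type are identified. In the initial state $S^\circ$ all registers are idle.

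The items are treated in the order $n,n-1,\dots,1$. At stage $j$ we may *stop*, which ends the process at a fee $U>0$. Otherwise we make a *move*, which has three parts.

1. Select a register, of type $t$ say. If it is idle, open a batch of any shape. If it holds a shape, either keep the current batch or open a new batch whose shape precedes the current one. Opening a batch of shape $e$ sets the register to $(e,0,1+\delta)$.
2. Optionally raise the precision of this register by 1, provided that the total stays at most $b$.
3. Let $(e,\pi,c)$ be the resulting triple. Item $j$ must fit $e$, and $s=s_{tj}(e)/q_t$ must be at most $c$. Place $j$ in the batch and pay $f_{tj}(v_e)$. Replace $c$ by $c'$, obtained by rounding $c-s$ up or down to a multiple of $\eta_\pi$, at random, so that $\mathbb E c'=c-s$.

Since $c$ is a multiple of $\eta_\pi$, rounding up adds at most $s$. The variance of the rounding is the product of the two rounding distances. So the error $\xi=c'-(c-s)$ satisfies

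$$
\mathbb E\xi=0,\qquad|\xi|\le\eta_\pi,\qquad\mathbb E\xi^2\le\eta_\pi s. \tag{7}
$$

The batches of a register, read in the reverse order of their opening, form a route.

**Algorithm RDP** (with parameter $U$)

**Step 1.** Set $V_0(S)=0$ for every state $S$.

**Step 2.** For $j=1,\dots,n$ and every state $S$, compute

$$
V_j(S)=\min\Big\{U,\ \min_{\text{moves}}\big(f_{tj}(v_e)+\mathbb E\,V_{j-1}(S')\big)\Big\},
$$

where $S'$ is the random state after the move. Store a minimizing decision.

By induction on $j$, the value $V_j(S)$ is the least expected cost of treating items $j,\dots,1$ from state $S$. This holds even among strategies that remember the whole history.

**Lemma 6.** *If some plan has nominal cost $Y$, then $V_n(S^\circ)\le Y+\delta U$.*

**Proof.** Give each route of the plan its own register. We describe a strategy that reproduces the batches of the plan, and at first we ignore the bound $b$.

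The *slack* $z$ of a current batch is its counter minus the sum of the numbers $s$ over its items that are not yet placed. These numbers sum to at most 1 over a whole batch, so $z\ge\delta$ at opening. Placing an item changes $z$ by exactly $\xi$. Just before placing an item, the strategy raises the precision $\pi$ if and only if $z<\delta2^{-\pi-1}$.

We claim that $z\ge\delta2^{-\pi-1}$ before every placement made with precision $\pi$, and that $z\ge\frac34\delta2^{-\pi}$ before the first such placement in the batch. Both bounds hold at opening. Since $\eta_\pi\le\delta2^{-\pi-3}$, after a placement with precision $\pi$ we have

$$
z\ge\delta2^{-\pi-1}-\eta_\pi\ge\tfrac34\,\delta2^{-\pi-1}.
$$

If the precision is raised for the next placement, this gives both bounds for $\pi+1$. If it is not raised, the first bound holds by the rule. This proves the claim. In particular, the slack is positive, so the requirement $s\le c$ is always met.

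Condition on a batch reaching precision $\pi$. It reaches $\pi+1$ only if the errors made with precision $\pi$ sum to less than $-\delta2^{-\pi-2}$. Each precision is chosen before the error is drawn, so these errors are martingale differences. By (7), their sum has second moment at most $\eta_\pi$. Chebyshev's inequality bounds the conditional probability of reaching $\pi+1$ by

$$
\frac{\eta_\pi}{\delta^24^{-\pi-2}}=\frac{16\eta}{\delta^2}\le\frac14 .
$$

At a given stage, the precision $\pi$ of a given register therefore satisfies $\Pr[\pi\ge a]\le4^{-a}$, where an idle register has precision 0. Hence $\mathbb E2^\pi\le2$. The registers evolve independently. By Markov's inequality, their total precision exceeds $b$ at this stage with probability at most $2^{M-b}\le\delta/n$.

Now let the strategy stop when it would first exceed the bound $b$. It stops with probability at most $\delta$, and its other payments total at most $Y$. □

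### 4.2. A potential function

Lemma 6 shows that the DP value is not too large. We must also show that the DP gains little from its rounding errors. Put $\lambda=8/\delta^2$, so that $\lambda\eta=\delta/4$, and define

$$
\psi(c,y)=\delta\exp\big\{\lambda\big(c+(1-\lambda\eta)y-1-\delta\big)\big\}.
$$

**Lemma 7.** *For $0\le c\le1+\delta$ and $y\ge0$:*

*(a) $\psi(c,0)\le\delta$;*

*(b) $\mathbb E\,\psi(c',y+s)\le\psi(c,y)$ for $c$, $s$ and $c'$ as in part 3 of a move;*

*(c) $\psi(c,y)\ge\varphi(y)$.*

**Proof.** Part (a) is immediate.

For (b), we have $\psi(c',y+s)=\psi(c,y)\exp(\lambda\xi-\lambda^2\eta s)$. Since $|\lambda\xi|\le1$, (7) gives

$$
\mathbb E\exp(\lambda\xi)\le\mathbb E(1+\lambda\xi+\lambda^2\xi^2)\le1+\lambda^2\eta s\le\exp(\lambda^2\eta s).
$$

For (c), we may assume that $y>1+2\delta$. Then $1+\delta\le(1-\delta/2)y$, so the exponent in $\psi$ is at least $\lambda\delta y/4=2y/\delta$. Finally, $\delta\exp(y/\delta)\ge1$ and $\exp(y/\delta)\ge\exp(ry)\ge(2y)^r$. □

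Consider a moment of the process at which item $j$ has been placed in a register of type $t$. Let $\mathcal B_j$ consist of the batch of $j$ and the batches opened since then in the same register. Compute $y_{jB}$ with $q=q_t$ from the items placed so far. At the end of the process, these definitions agree with those of Section 3.2.

Let $c_B$ be the counter of batch $B$, frozen when the next batch of the register is opened. Let $u$ be the lower end of the current shape of the register. Define

$$
P_j=\frac1{v_j}\Big(\delta u+\sum_{B\in\mathcal B_j}h_B\,\psi(c_B,y_{jB})\Big). \tag{8}
$$

When items $i+1,\dots,n$ have been placed and the state is $S$, the *potential* is

$$
\Psi=\sum_{j>i}f_{t(j),j}(v_j)(1+P_j)+(1+\delta)V_i(S).
$$

The numbers $P_j$ depend on the history and are not part of the DP state. They will be computed along a single run only.

**Lemma 8.** *If the stored decision for $V_i(S)$ is a move, then making it does not increase $\Psi$ in expectation.*

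**Proof.** Let $j>i$. If $j$ is not in the selected register, $P_j$ does not change. Suppose that it is. Opening a batch with ends $u'<v'\le u$ replaces the term $\delta u$ in (8) by

$$
\delta u'+(v'-u')\psi(1+\delta,0)=\delta v'\le\delta u .
$$

Raising the precision changes nothing. Placing item $i$ in the current batch $B$ replaces $(c_B,y_{jB})$ by $(c',y_{jB}+s)$. By Lemma 7(b), $P_j$ does not increase in expectation.

For the new item $i$, the set $\mathcal B_i$ contains only its own batch. Parts (a) and (b) of Lemma 7 give $\mathbb EP_i\le(\delta u_e+\delta h_e)/v_e=\delta$. The new term of $\Psi$ thus has expectation at most $(1+\delta)f_{ti}(v_e)$. By the recursion in Algorithm RDP, the last term of $\Psi$ decreases in expectation by exactly this amount. □

### 4.3. PTAS design and analysis

**Algorithm EpsMany**

**Step 1.** Compute $\delta$, the shapes, and the numbers (4).

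**Step 2.** Run Algorithm RDP with $U=1,2,4,\dots$ until $V_n(S^\circ)\le U/2$.

**Step 3.** Start from $S^\circ$. For $j=n,\dots,1$, make the stored move. Among its at most two outcomes, choose one whose potential is within a factor $1+\delta/(2n)$ of the smallest.

**Step 4.** Give each register of type $t$ its own $\bar q_t$ machines. Assign the items of its route to them as in Lemma 4, and output the assignment.

The tolerance in Step 3 allows the exponentials to be evaluated with finite accuracy.

**Theorem 1.** *For problem (1) under condition (2), Algorithm EpsMany deterministically finds an assignment of cost at most $(1+\varepsilon)Z^*$ in time*

$$
|I|^{O(1)}\cdot\min\Big\{A^{O(k\varepsilon^{-6}\log(1/\varepsilon))},\ (L/\varepsilon)^{O(m)}\Big\}.
$$

*In particular, it is a PTAS for any number of machines if $k$ is fixed and the sizes are polynomially bounded.*

**Proof.** Take the plan of Lemma 5. By the choice of $\delta$, its nominal cost satisfies $Y\le\frac32Z^*$. By Lemma 6, the test in Step 2 succeeds as soon as $U\ge4Z^*$. Hence Step 2 ends with $U<8Z^*$ if $Z^*\ge1$, and with $U=1$ if $Z^*=0$.

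The potential starts at $(1+\delta)V_n(S^\circ)$. By Lemma 8, every stored move has an outcome that does not increase it. Since $(1+\delta/(2n))^n\le1+\delta$, as long as moves are made we have

$$
\Psi\le(1+\delta)^2V_n(S^\circ).
$$

At the current state this implies $V_i(S)\le(1+\delta)U/2<U$. So the stored decision is never to stop, and Step 3 places all items. Step 4 is feasible because $M_t\bar q_t\le m_t$.

By Lemma 7(c), the final $P_j$ is at least the sum in (3). The output $\sigma$ therefore satisfies

$$
Z(\sigma)\le(1+2\delta)^{2r}\Psi\le(1+O(\delta))(Y+\delta U).
$$

If $Z^*\ge1$, this is at most $(1+O(\delta))Z^*\le(1+\varepsilon)Z^*$. If $Z^*=0$, it is less than 1, so $Z(\sigma)=0$.

We now count the states. The multiset of shapes held by the registers of type $t$ can be chosen in at most $\binom{M_t+K}{M_t}$ ways, idle registers included. With the registers sorted by type and shape, the precisions can be chosen in at most $\binom{b+M}{M}\le2^{b+M}$ ways. A counter of precision $\pi$ has at most $2\cdot4^\pi/\eta$ values, so the counters can be chosen in at most $(2/\eta)^M4^b$ ways. The number of states is thus at most

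$$
(2n/\delta)^3\,(32/\eta)^M\prod_{t=1}^k\binom{M_t+K}{M_t}. \tag{9}
$$

By (5), $M_t+K=O(L\delta^{-6})$. Bounding each binomial coefficient by $2^{M_t+K}$ gives the first estimate in the theorem. Bounding it by $(K+1)^{M_t}$ and using $M\le m$ gives the second.

Each state has $O(MK)$ moves, and Step 2 makes $O(|I|)$ runs. Every transition probability has a denominator that divides some $q_th_e$. All values $V_j(S)$ therefore have a common denominator of length polynomial in $|I|$ and $1/\delta$, and can be computed exactly.

Finally, $\Psi$ is a sum of $O(n^2)$ non-negative terms, whose exponents have absolute value $O(n/\delta^2)$. It can be evaluated to the relative accuracy required in Step 3 in time polynomial in $|I|$ and $1/\delta$. □

## 5. Extensions and limits

### 5.1. Total weighted completion time

For linear costs, a bound on the job weights can replace the bound on the sizes.

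**Corollary 1.** *Consider minimizing $\sum w_jC_j$ on any number of identical machines under an arbitrary fixed order, with positive integers $p_j$ and $w_j$. The problem admits a PTAS if either $p_{\max}=\max_jp_j$ or $w_{\max}=\max_jw_j$ is bounded by a polynomial in $n$.*

**Proof.** The first case is Theorem 1. In the second, put $\omega=\varepsilon p_{\max}/(n^2w_{\max})$ and replace each $p_j$ by $\lceil p_j/\omega\rceil$. The new sizes sum to $O(n^3w_{\max}/\varepsilon)$. For every assignment, the old cost $Z$ and the new cost $Z'$ satisfy

$$
Z\le\omega Z'\le Z+n^2w_{\max}\omega=Z+\varepsilon p_{\max}\le Z+\varepsilon Z^*.
$$

Applying Theorem 1 to the new instance gives the ratio $(1+\varepsilon)^2$. □

### 5.2. Nested knapsack constraints

Add to an instance $m_0$ *restricted* machines. Each has its own sizes $\alpha_j$, which are included in the definition of $A$. Each also has its own non-decreasing cost functions $f_j$, which need not satisfy (2). Finally, it has nested constraints as in Halman et al. (2018): for every $j$, its items among $1,\dots,j$ must have total size at most a given integer $d_j\ge0$.

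**Theorem 2.** *If the ordinary machines satisfy (2), a feasible assignment of cost at most $1+\varepsilon$ times the optimum can be found in time $|I|^{O(1)}A^{O(m_0+k\varepsilon^{-6}\log(1/\varepsilon))}$.*

**Proof.** For each restricted machine, add to the state an integer $a\in[0,A]$, initially $A$. At the start of stage $j$, replace $a$ by $\min\{a,d_j\}$. Allow the following deterministic move: choose an integer $a'$ with $\alpha_j\le a'\le a$, send $j$ to this machine, pay $f_j(a')$, and set $a=a'-\alpha_j$.

The number $a$ never becomes negative, and it decreases by at least the size of every item placed on the machine. Hence all nested constraints hold. For the same reason $C_j\le a'$, so the payment covers the true cost.

Conversely, an optimal assignment is reproduced on the restricted machines by choosing $a'=C_j$. Lemmas 5 and 6 apply to its other items. Put $P_j=0$ for the items on restricted machines. Lemma 8 and the proof of Theorem 1 then remain valid. The number of states grows by a factor $(A+1)^{m_0}$, and each state has at most $m_0A$ additional moves. □

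### 5.3. Large fleets

When all types are plentiful, linear programming can replace the DP. The rounding below is a variant of the assignment rounding of Shmoys and Tardos (1993).

**Theorem 3.** *There is a constant $c_r$ with the following property. If (2) holds and $m_t\ge c_r\varepsilon^{-6}\log A$ for every type $t$, then an assignment of cost at most $(1+\varepsilon)Z^*$ can be found in time polynomial in $|I|$ and $1/\varepsilon$. The number of types and the sizes are otherwise unrestricted.*

**Proof.** Choose $c_r$ so that all types are plentiful. Introduce a variable $x_{jte}\ge0$ whenever item $j$ fits shape $e$ for type $t$. For each type, order the corresponding pairs by putting $(i,e)<(j,e')$ if $i<j$ and $e\prec e'$. Consider the linear program

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{j,t,e}f_{tj}(v_e)\,x_{jte}\\
\text{Subject to}\quad&\sum_{t,e}x_{jte}=1,&&j\in N,\\
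&\sum_{(j,e)\in X}s_{tj}(e)\,x_{jte}\le m_t,&&\text{for each type }t\text{ and antichain }X.
\end{aligned}
$$

By Lemmas 3 and 1(a), its value is at most $(1+9\delta)^rZ^*$. A maximum-weight antichain can be found by network flows (Schrijver, 2003). The ellipsoid method thus gives an optimal solution $x$ in polynomial time (Grötschel, Lovász, & Schrijver, 1988).

Divide the variables into classes $(t,e,a)$, $a=0,1,\dots$, according to $(1+\delta)^{-a-1}<s_{tj}(e)\le(1+\delta)^{-a}$. Order each class by $j$. Keep non-negativity and the item equations. Replace the antichain constraints by requiring each prefix sum of each class to lie between the floor and the ceiling of its value at $x$.

The incidence matrix of the union of two laminar families is totally unimodular (Schrijver, 2003). So we can find an integral solution $\hat x$ of this system whose cost is no larger than that of $x$. It gives each item a type and a shape. On any interval of indices within a class, the sum of $\hat x$ exceeds that of $x$ by at most 2.

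Take an independent set of items of type $t$. For each shape $e$ that occurs in it, let $I_e$ be the interval from its first to its last item of that shape. If $e\prec e'$, independence gives $\min I_e>\max I_{e'}$. The pairs $(j,e)$ with $j\in I_e$ therefore form an antichain. It follows that the share of the set is at most

$$
(1+\delta)m_t+2K\sum_{a\ge0}(1+\delta)^{-a}\le(1+\delta)m_t+3K/\delta\le(1+4\delta)m_t .
$$

Partition the items of type $t$ into $q_t$-routes by Lemma 1(b), and apply Lemma 4 to each route. All terms $\varphi(y_{jB})$ vanish. By (6), at most $(1+4\delta)^2m_t+3\delta m_t\le(1+12\delta)m_t$ machines are used.

Finally, apply Lemma 2 with $d=\lceil12\delta m_t\rceil$ and $\mu=m_t+d$. This is allowed because $L\le d\le13\delta m_t\le\mu/6$, and it leaves $m_t$ machines. Each step loses a factor $1+O(\delta)$. □

### 5.4. Dropping one of the assumptions

**Theorem 4.** *Let $\beta$ be a fixed positive integer. It is NP-hard to approximate problem (1) within a factor $n^\beta$ in each of the following cases.*

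*(a) There is one type, the costs are convex and non-decreasing, and (2) is not required. This holds for $m=2$, and also for arbitrary $m$ with polynomially bounded sizes.*

*(b) The costs are linear, the sizes are polynomially bounded, and $k$ is part of the input.*

*(c) The costs are linear, $k=2$, and the sizes are written in binary.*

*In all cases the sizes do not depend on the type. Under the Exponential Time Hypothesis, the ratio $n^\beta$ cannot be achieved in case (c) in time $|I|^{O(1)}A^{o(1/\log\log A)}$.*

**Proof.** (a) Given sizes that sum to $mT$, it is NP-hard to decide whether they can be split into $m$ sets of total size $T$ each. This holds for $m=2$ (Partition), and for arbitrary $m$ with polynomially bounded sizes (3-Partition); see Garey and Johnson (1979). Put

$$
f_j(x)=1+n^{\beta+1}\max\{0,x-T\}.
$$

Then $Z^*=n$ if the split exists, and $Z^*>n^{\beta+1}$ otherwise.

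For (b) and (c) we use a common construction. Each item has a *rank* $\rho_j\in\{0,\dots,H\}$ and a set of permitted types. With $n\ge2$ and $R=n^{\beta+3}$, its size is $R^{\rho_j}$. Its cost function is $R^{H-\rho_j}x$ on a permitted type, and $R^{H-\rho_j+1}x$ on any other type.

Call an assignment *proper* if it uses only permitted types and the ranks are non-decreasing on every machine. A proper assignment costs at most $n^2R^H$. Any other assignment costs at least $R^{H+1}$. So an $n^\beta$-approximation decides whether a proper assignment exists.

We reduce from 3-SAT. For each variable $x$, replace $\neg x$ by a new variable $x'$, and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. The resulting formula has linear size, and each clause has only positive or only negative literals. Let it have $\nu$ variables and $\kappa$ clauses, and list the positive clauses first.

(b) Create one machine for each variable, each of its own type. Create one item for each clause, permitted on the machines of its variables. Positive clauses have rank 1, and negative clauses have rank 0. An assignment to permitted types is proper exactly when no machine receives both a positive and a negative clause. Such an assignment exists exactly when the formula is satisfiable. Here $A\le nR$.

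(c) Let clause $s$ have $\ell_s\le3$ distinct literals. Put $D_s=\sum_{s'\le s}(\ell_{s'}-1)$ for $0\le s\le\kappa$, and $D=D_\kappa$. There are $\nu$ machines of type 1 and $D$ machines of type 2.

With variable $i$ associate the ranks $F_i=D+2i-1$ and $T_i=D+2i$. With each $a\in\{1,\dots,D\}$ associate the *low* rank $a$ and the *high* rank $D+2\nu+a$. The items form consecutive groups

$$
G,\ Q_0,\ X_1,\ Q_1,\ \dots,\ X_\kappa,\ Q_\kappa,\ G',
$$

each listed in strictly decreasing order of rank.

- $G$ has ranks $F_1,\dots,F_\nu$, and $G'$ has ranks $T_1,\dots,T_\nu$. Only type 1 is permitted.
- $Q_s$ has one item for each $a$, with the high rank of $a$ if $a\le D_s$, and its low rank otherwise. Only type 2 is permitted.
- $X_s$ has one item for each literal of clause $s$, with rank $T_i$ for $x_i$ and rank $F_i$ for $\neg x_i$. Both types are permitted.

In a proper assignment, the items of one group go to distinct machines. Every machine of type 1 thus receives exactly one item of $G$ and one of $G'$. The machine with $F_i$ needs some $T_{i'}$ with $i'\ge i$. Since this correspondence is a bijection, $i'=i$. That machine can therefore receive only literals of variable $i$. It cannot receive both signs, because positive literals come earlier and have the higher rank.

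Every machine of type 2 receives exactly one item of each $Q_s$, and once its rank is high it stays high. It can receive an item of $X_s$ only if it is low in $Q_{s-1}$ and high in $Q_s$. There are exactly $\ell_s-1$ such machines. Hence some literal of every clause goes to type 1. These literals are consistent, so the formula is satisfiable.

Conversely, suppose that a satisfying truth assignment is given. Distribute the items of $G$, $G'$ and all $Q_s$ according to their indices $i$ and $a$. Send one true literal of clause $s$ to the machine of its variable. Send its other literals, one each, to the type 2 machines $D_{s-1}+1,\dots,D_s$. This assignment is proper.

The instance has $n=O(\nu+\kappa^2)$ and $H=O(\nu+\kappa)$, so $\log A=O((\nu+\kappa)\log(\nu+\kappa))$. The running time in the last statement of the theorem would be $2^{o(\nu+\kappa)}$. The Exponential Time Hypothesis excludes such an algorithm for 3-SAT (Impagliazzo, Paturi, & Zane, 2001). □

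Halman et al. (2018) ask whether their problem has an FPTAS for general non-decreasing functions. The elementary part (a), with $m=2$, shows that it does not unless P = NP, even without knapsack constraints.

## 6. Conclusion

The growth condition that yields an FPTAS for two machines yields a PTAS for any number of machines, provided that there are few types and the sizes are polynomially bounded. None of the three assumptions can be removed from this statement unless P = NP. Under the Exponential Time Hypothesis, the exponent of $A$ for fixed $k\ge2$ and fixed $\varepsilon$ is optimal up to a factor of order $\log\log A$.

The main open case is that of identical machines with exponentially large sizes. Theorems 1 and 3 give polynomial time when $m$ is fixed and when $m\ge c_r\varepsilon^{-6}\log A$, but they leave a gap in between. In particular, we do not know whether the problem of Bosman et al. (2019) has a PTAS when both the processing times and the weights are unrestricted. It would also be useful to remove $\varepsilon$ from the exponent of $A$, since the present running time is of theoretical interest only.
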